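\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bin}{\{0,1\}^{\mathbb N}}
\newcommand{\re}{{\upharpoonright}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{\normalsize\bf THE COST OF RECODING BINARY SEQUENCES\\ TO OBTAIN A SMOOTH DENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two mutually singular measures on $\bin$ can often be made equivalent by a homeomorphism. We ask how regular the homeomorphism and the resulting density can be at the same time. For quasi-Bernoulli measures, the best H\"older exponents of the homeomorphism and of its inverse are given by ratios of R\'enyi entropies, and one homeomorphism, with a continuous density, is optimal for both. The cost of a smoother density is arithmetic. Some H\"older homeomorphism gives a biased coin a Lebesgue density that is H\"older of every order if and only if the bias is transcendental. For an algebraic bias, the number of digits read per digit written grows linearly with the order of smoothness, and the slope is computed exactly.
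\end{abstract}

\section{INTRODUCTION}
Let $\mu_p$ be the law of independent tosses of a coin that shows $1$ with probability $p$. If $p\ne1/2$, then $\mu_p$ has no density with respect to the Lebesgue measure $\mu_{1/2}$. \citet{Bh}, who estimates densities on $\bin$ by a histogram, meets this difficulty with a theorem of \citet[Theorem 3.67]{Ni}: after a suitable homeomorphism there is a bounded density. This leaves two things to be desired. His consistency theorem needs the density to be continuous, and a rate of convergence needs more. Also, a homeomorphism can be applied to finitely observed sequences only if one knows how many digits it must read. We ask how many digits must be read to obtain a density of prescribed smoothness.

For a continuous density we answer this exactly, for any two quasi-Bernoulli measures and in both directions at once (Theorem \ref{T1}). For smoother densities the answer depends on the arithmetic nature of the measure (Theorem \ref{T2}). Let $p<1/2$, and let $c_s$ be the infimal worst-case number of digits read per digit written by a homeomorphism that gives $\mu_p$ an $s$-H\"older Lebesgue density. If $p$ is transcendental, then $c_s=1/\log_2\frac1{1-p}$ for all $s$, and a single homeomorphism serves for all $s$. If $p$ is algebraic, then
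\[
c_s=\frac{s}{\log_2\Lambda(p)}+O(1),
\]
where $\Lambda(p)$ is an explicit height, equal to the denominator when $p$ is rational. It follows that the histogram can be made to converge at a nearly parametric rate by a H\"older recoding exactly when the bias is transcendental.

Homeomorphisms that carry one coin exactly onto another have been studied at length; see \citet{NB}, \citet{DMY} and \citet{Yi}. They seldom exist. Homeomorphisms that only match null sets are constructed in \citet[Section 4.2]{HV}; like Nishiura's theorem, this is a qualitative result. The closest quantitative work is that of \citet{YT}. They map a block of i.i.d.\ symbols to a block from another source, with likelihood ratio uniformly near one, and show that the best rate is the least ratio of R\'enyi entropies over all real orders. For coins, the constant in Theorem \ref{T1} and the reason it cannot be improved are therefore theirs. Their maps are many-to-one and are chosen separately for each block length. We obtain the same rate with one invertible map of infinite sequences, whose inverse is also optimal, and we allow dependent digits. To our knowledge, the smoothness of the density and its dependence on arithmetic have not been considered before.

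Section 2 fixes the definitions, Section 3 develops the tools, and Section 4 constructs the homeomorphism and proves the main results. The last section discusses their use and their limits.

\section{SETUP}
Logarithms are to base 2. For a finite word $w$, the cylinder $[w]$ is the set of its infinite extensions, and we call $|w|$ the length of the cylinder. The first $n$ digits of $x$ are denoted by $x\re n$. The \emph{depth} of a clopen set is the least $n$ for which it is a union of cylinders of length $n$. We use the metric $d_2(x,y)=2^{-\min\{n:x_n\ne y_n\}}$ of \citet{Bh}.

For a homeomorphism $h$ of $\bin$, write $h\mu=\mu\circ h^{-1}$. Let $n_h(m)$ be the least $n$ such that $x\re n$ determines $h(x)\re m$ for every $x$. The \emph{cost} of $h$ is
\[
c(h)=\limsup_{m\to\infty}\frac{n_h(m)}m .
\]
Thus $h$ is H\"older if and only if $c(h)<\infty$, and $1/c(h)$ is the supremum of its H\"older exponents.

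For a real function $f$, let $\osc_m f$ be its largest oscillation on a cylinder of length $m$. For $0<s<\infty$, the H\"older class $\mathcal C^s$ consists of the functions with $\osc_mf=O(2^{-sm})$. We write $\mathcal C^0$ for the continuous functions and $\mathcal C^\infty=\bigcap_s\mathcal C^s$. On $\bin$, even $\mathcal C^\infty$ contains functions that are not locally constant.

A probability measure $\mu$ is \emph{quasi-Bernoulli} if all cylinders have positive mass and $\mu[uv]/(\mu[u]\mu[v])$ is bounded away from $0$ and $\infty$. Coins, Markov chains with positive initial and transition probabilities, and Gibbs measures of H\"older potentials are examples. Throughout, $\mu$ and the dominating measure $\lambda$ are quasi-Bernoulli. We fix $\delta>0$ such that
\begin{equation}\label{delta}
\delta\le\mu[wi]/\mu[w]\le1-\delta\qquad(i=0,1)
\end{equation}
for all $w$, and such that the same holds for $\lambda$. By subadditivity the limit
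\[
\Phi_\mu(t)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}\mu[w]^t
\]
exists for every real $t$. We use the theorem of Heurteaux that $\Phi_\mu$ is differentiable on all of $\mathbb R$ for every quasi-Bernoulli $\mu$ \citep{He98,He07}; for coins this is evident. The R\'enyi entropy rates $H_t(\mu)=\Phi_\mu(t)/(1-t)$, $t\neq1$, lie between $\log\frac1{1-\delta}$ and $\log\frac1\delta$. Put
\[
D(\mu,\lambda)=\sup_{t\in\mathbb R\setminus\{1\}}\frac{H_t(\lambda)}{H_t(\mu)} .
\]

Finally, suppose $p$ is algebraic. Let $P(z)=a\prod_{i=1}^d(z-\rho_i)$, with $a>0$, be the minimal polynomial over $\mathbb Z$ of the odds $\rho=\rho_1=p/(1-p)$. The height that we need is
\[
\Lambda(p)=a\prod_{i=1}^d(1+|\rho_i|)>1 .
\]
For rational $p$ it is the denominator in lowest terms. For $p=(3-\sqrt5)/2$ it is $2+\sqrt5$.

\section{PRELIMINARIES}
\subsection{Entropies and stopping times}
Let $T_L(x)=\min\{n\ge0:\mu[x\re n]\le2^{-L}\}$, and define $S_L$ in the same way from $\lambda$. These are the stopping rules of \citet{Tu}. The first lemma compares their laws. The passage from large deviations to stochastic order follows an idea of \citet{AN}.

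\begin{lemma}\label{compare}
Let $c>D(\mu,\lambda)$ and $M\ge1$. If $L$ is large enough, then for every real $z$ at least one of the following holds:
\[
M\,\mu(T_L>cz)\le\lambda(S_L>z),\qquad M\,\lambda(S_L\le z)\le\mu(T_L\le cz).
\]
\end{lemma}
\begin{proof}
Suppose both fail along a sequence of pairs $(L,z)$ with $L\to\infty$. Both left sides are then positive, so \eqref{delta} shows that $z$ is comparable to $L$. Pass to a subsequence with $L/z\to a$. Put
\[
X=-z^{-1}\log\mu[x\re\lfloor cz\rfloor],\qquad Y=-z^{-1}\log\lambda[y\re\lfloor z\rfloor],
\]
with $x\sim\mu$ and $y\sim\lambda$. Then $\{T_L\le cz\}=\{X\ge L/z\}$ and $\{S_L\le z\}=\{Y\ge L/z\}$. The limit of $z^{-1}\log E\,2^{\theta zX}$ is $\Psi_X(\theta)=c\,\Phi_\mu(1-\theta)$, and the corresponding limit for $Y$ is $\Psi_Y(\theta)=\Phi_\lambda(1-\theta)$. Since $c>D(\mu,\lambda)$, there is $\zeta>0$ with
\begin{equation}\label{margin}
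(\Psi_X(\theta)-\Psi_Y(\theta))/\theta\ge2\zeta\qquad(\theta\ne0).
\end{equation}
Hence $\Psi_X'(0)>\Psi_Y'(0)$, and so $a>\Psi_Y'(0)$ or $a<\Psi_X'(0)$.

Suppose $a>\Psi_Y'(0)$. Put $I_Y(a)=\sup_{\theta\ge0}(\theta a-\Psi_Y(\theta))$, and define $I_X$ likewise. Chernoff's bound gives
\[
\limsup z^{-1}\log\Pr(Y\ge L/z)\le-I_Y(a)<0 .
\]
The probability is positive, hence at least $\delta^z$, so $I_Y(a)$ is finite. The function $I_Y$ is convex and vanishes to the left of $\Psi_Y'(0)$, so $I_Y(a-\zeta)<I_Y(a)$.

As $\Psi_X$ is finite and differentiable on $\mathbb R$, the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ} says that $X$ satisfies the large deviation principle whose rate function is the Legendre transform of $\Psi_X$. With \eqref{margin} this gives
\[
\liminf z^{-1}\log\Pr(X\ge L/z)\ge-I_X(a+\zeta)\ge-I_Y(a-\zeta)>-I_Y(a).
\]
So the second inequality of the lemma eventually holds, a contradiction. If $a<\Psi_X'(0)$, the same argument applied to $(-Y,-X,-a)$ in place of $(X,Y,a)$ gives the first inequality.
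\end{proof}

For coins, only the extreme orders matter.

\begin{lemma}\label{coinD}
For $p,q\in(0,1/2]$,
\[
D(\mu_p,\mu_q)=\max\Big\{\frac{\log q}{\log p},\ \frac{\log(1-q)}{\log(1-p)}\Big\}.
\]
\end{lemma}
\begin{proof}
The two terms are the limits of $H_t(\mu_q)/H_t(\mu_p)$ as $t\to-\infty$ and $t\to+\infty$. Call their maximum $D$, and note that $D\ge1$. We must show that $H_t(\mu_q)\le DH_t(\mu_p)$. For $t\le0$ this follows from
\[
q^t+(1-q)^t\le p^{Dt}+(1-p)^{Dt}\le(p^t+(1-p)^t)^D .
\]
For $t>0$ and $q\le p$ it holds because $H_t(\mu_p)$ increases with $p\in(0,1/2]$. For $t>0$ and $p<q$ it suffices to show that
\[
\frac{H_t(\mu_p)}{-\log(1-p)}=\frac{g(\rho)-t}{1-t},\qquad g(\rho)=\frac{\ln(1+\rho^t)}{\ln(1+\rho)},
\]
decreases with $\rho=p/(1-p)\in(0,1]$. Now $\rho g'/g=t\psi(\rho^t)-\psi(\rho)$, where $\psi(x)=x/((1+x)\ln(1+x))$ is positive and decreasing. So $g'$ has the sign of $t-1$, as required.
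\end{proof}

\subsection{Measures of clopen sets}
Let $\xi_n$ be the least positive difference between the $\mu_p$-measures of two sets of depth at most $n$. The lower bound below is the usual Liouville argument, as used by \citet{Ga} for Bernoulli convolutions. What matters for us is that it is sharp.

\begin{lemma}\label{gap}
If $p$ is transcendental, then $\xi_n^{1/n}\to0$. If $p$ is algebraic of degree $d$, then
\[
\Lambda(p)^{-n}\le\xi_n\le C_p\,n^{d-1}\Lambda(p)^{-n}.
\]
\end{lemma}
\begin{proof}
The measures of sets of depth at most $n$ are the numbers $G(\rho)/(1+\rho)^n$, where $G=\sum_{j\le n}G_jz^j$ has integer coefficients with $0\le G_j\le\binom nj$. Their differences correspond to the condition $|G_j|\le\binom nj$. If $p$ is transcendental, there are $\prod_j(\binom nj+1)>n^{n-1}$ distinct measures in $[0,1]$, so $\xi_n\le n^{1-n}$.

Let $p$ be algebraic. If $G(\rho)\neq0$, the resultant of $P$ and $G$ is a nonzero integer, so $a^n\prod_i|G(\rho_i)|\ge1$. Since $|G(\rho_i)|\le(1+|\rho_i|)^n$, the lower bound follows.

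For the upper bound let $n$ be large. Constants $C$ depend only on $p$. Let $W$ be the $d$-dimensional real space of vectors $\alpha\in\mathbb C^d$ such that $\alpha_i=\overline{\alpha_{i'}}$ whenever $\rho_i=\overline{\rho_{i'}}$. The vectors $(G(\rho_i))_i$ with $G\in\mathbb Z[z]$ and $\deg G\le n$ form a lattice $\Gamma_n$ in $W$. By Gauss's lemma $[\Gamma_n:\Gamma_{n-1}]=a$ for $n\ge d$, so $\Gamma_n$ has covolume $Ca^{-n}$. Minkowski's convex body theorem gives a nonzero point $\alpha=(G^0(\rho_i))_i$ of $\Gamma_n$ with
\[
|\alpha_1|\le Cn^{d-1}(1+\rho)^n\Lambda(p)^{-n},\qquad|\alpha_i|\le(1+|\rho_i|)^n/n\quad(i\ge2).
\]
For large $n$ the second bound also holds for $i=1$. The $\alpha_i$ are algebraically conjugate, so $\alpha_1\ne0$.

It remains to replace $G^0$ by a polynomial with admissible coefficients. Let $j_i$ be the least maximizer of $\binom{n-d}j|\rho_i|^j$. The maximum is at least $(1+|\rho_i|)^{n-d}/n$, so $|\alpha_i\rho_i^{-j_i}|\le C\binom{n-d}{j_i}$. Let $R_1,\dots,R_d$ be the Lagrange basis polynomials for the nodes $\rho_i$, and put
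\[
F(z)=\sum_i\alpha_i\rho_i^{-j_i}z^{j_i}R_i(z).
\]
This is a real polynomial of degree at most $n$ with $F(\rho_i)=\alpha_i$. Its coefficients satisfy $|F_j|\le C\binom nj$, because $\binom{n-d}j\le\binom n{j+l}$ for $0\le l\le d$. We have $G^0-F=PQ$ for a real polynomial $Q$ of degree at most $n-d$. Round the coefficients of $Q$ to integers, obtaining $Q'$. Then
\[
G=G^0-PQ'=F+P(Q-Q')
\]
has integer coefficients, $G(\rho)=\alpha_1$, and $|G_j|\le C\binom nj$. Choose a fixed $g$ with $\binom{2g}g\ge C$. Since $\binom{n+2g}{j+g}\ge\binom{2g}g\binom nj$, the polynomial $z^gG$ is admissible at depth $n+2g$. Hence $\xi_{n+2g}\le|\alpha_1|/(1+\rho)^n$.
\end{proof}

\subsection{Thick sets}
We shall cut cylinders very accurately, and we must do so without leaving thin fragments at intermediate scales. Call a set $E$ \emph{$k$-thick in} $[w]$ if every cylinder $[w']\subseteq[w]$ that meets $E$ contains a cylinder of length $|w'|+k$ that lies in $E$. This property persists if $k$ is increased or $[w]$ is replaced by a subcylinder.

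Say that $\mu$ is \emph{tunable at rate} $\gamma$ if there are an integer $k$ and a nondecreasing function $r$, with $\limsup r(j)/j\le\gamma$, for which the following holds. For every word $w$, every $\beta\in[1/3,2/3]$ and every integer $j\ge1$, there is a set $E\subseteq[w]$ such that
\begin{equation}\label{tune}
\begin{gathered}
\depth E\le|w|+r(j),\qquad|\mu(E)/\mu[w]-\beta|\le2^{-j},\\
E\text{ and }[w]\setminus E\text{ are $k$-thick in }[w].
\end{gathered}
\end{equation}
Fix $k_0$ with $(1-\delta)^{k_0}\le1/24$.

\begin{lemma}\label{coarse}
Every quasi-Bernoulli measure is tunable at rate $k_0$. More precisely, \eqref{tune} can be achieved for all $\beta\in[1/4,3/4]$ with $r(j)=k_0j$ and $k=2k_0$.
\end{lemma}
\begin{proof}
Represent the subcylinders of $[w]$ of length $|w|+k_0$ by consecutive intervals of $[0,1]$ whose lengths are their relative masses. Those that meet $[\beta-1/8,\beta+1/8]$ fill an interval $[\beta-a,\beta+a']$ with $a,a'\in[1/8,1/6]$; call them undecided. Put the cylinders to their left in $E$, and those to their right in the complement. There is at least one of each kind. Repeat inside each undecided cylinder with the target $a/(a+a')\in[3/7,4/7]$. If these targets were met exactly, $E$ would have relative mass $\beta$. After $j$ rounds the undecided cylinders have relative mass at most $3^{-j}$, and we put them in $E$.

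A cylinder that meets $E$ can be extended by fewer than $k_0$ digits to one that still meets $E$ and has length in $|w|+k_0\mathbb Z$. This cylinder either lies in $E$ or contains one that is put in $E$ in the next round. The same applies to the complement.
\end{proof}

\begin{lemma}\label{fine}
If $p$ is algebraic, $\mu_p$ is tunable at every rate greater than $1/\log\Lambda(p)$. If $p$ is transcendental, $\mu_p$ is tunable at rate $0$.
\end{lemma}
\begin{proof}
By independence we may take $w$ empty. Fix $\gamma>1/\log\Lambda(p)$ in the first case, and any $\gamma>0$ in the second. By Lemma \ref{gap} there are $e\ge1$ and sets $F^+,F^-$ of depth at most $e$ with
\[
0<\xi:=\mu_p(F^+)-\mu_p(F^-)\le2^{-e/\gamma}.
\]
Multiply copies of $\mathbb I_{F^+}-\mathbb I_{F^-}$ evaluated on $i$ consecutive blocks of length $e$. The sets $F_i^\pm$ on which the product is $\pm1$ have depth at most $ie$, and $\mu_p(F_i^+)-\mu_p(F_i^-)=\xi^i$.

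We first obtain a dense set of values. Let $J=\lceil j/\log(1/\xi)\rceil$ and $B=\lfloor1/\xi\rfloor$. Every number in $[0,1]$ is within $\xi^J\le2^{-j}$ of a sum $\sum_{i=1}^Jd_i\xi^i$ with integers $0\le d_i\le B$. Let $g=\lceil\log(JB)\rceil$. The words in $\{01,10\}^g$ all have mass $\sigma=(p(1-p))^g$. Allot $B$ of them to each $i\le J$, using no word twice. Follow $d_i$ of these by $F_i^+$ and the other $B-d_i$ by $F_i^-$. The union $F$ has measure $\text{const}+\sigma\sum d_i\xi^i$. So sets $F$ of depth at most
\[
n=2g+Je\le\gamma j+o(j)
\]
have measures that are $2^{-j}$-dense in an interval of length $\sigma=2^{-o(j)}$.

Next we make these sets thick. Fix $l\ge1$ and put $g'=\lceil n/l\rceil$. Read a sequence as $g'$ blocks, each made of two control digits followed by $l$ data digits. If some control pair differs from $00$, put the sequence in $\widetilde F$ exactly when the first such pair is $11$. Otherwise put it in $\widetilde F$ exactly when the concatenated data lie in $F$. Then
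\[
\mu_p(\widetilde F)=\text{const}+(1-p)^{2g'}\mu_p(F).
\]
At the end of a block, membership is either already decided or can be decided either way by two more digits. So $\widetilde F$ and its complement are $(l+3)$-thick.

Finally, place a copy of $\widetilde F$ in one cylinder $Z$ of length $k_0$. As $F$ varies, the measures of these copies are $2^{-j}$-dense in an interval $I\subseteq[0,1/12]$ of length $\Delta=\mu_p(Z)(1-p)^{2g'}\sigma$. Let $y$ be its midpoint. In each of the other cylinders of length $k_0$, apply Lemma \ref{coarse} with target $(\beta-y)/(1-\mu_p(Z))\in[1/4,3/4]$ and accuracy $\Delta/2$. The part of $\beta$ still missing lies in $I$, and a suitable $F$ supplies it to within $2^{-j}$.

The resulting set $E$ and its complement are $k$-thick with $k=k_0+\max\{2k_0,l+3\}$. Its depth is at most
\[
k_0+\max\{g'(l+2),\ k_0\lceil\log(2/\Delta)\rceil\}\le(1+C/l)\gamma j+o(j),
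\]
uniformly in $\beta$, where $C$ depends only on $p$. In the algebraic case, take $l$ large and $\gamma$ close to $1/\log\Lambda(p)$. In the transcendental case take $l=1$, so that $k$ does not depend on $\gamma$, and let $r(j)$ be the least depth that suffices for this $k$ and all $\beta$. Then $\limsup r(j)/j\le(1+C)\gamma$ for every $\gamma>0$.
\end{proof}

\subsection{Partitions and matchings}
Given $k$ and $b$, call a clopen set $A\subseteq[u]$ a \emph{cell} in $[u]$ if it contains a cylinder of length $|u|+b$ and is $k$-thick in every cylinder of that length. This property also persists if $b$ is increased.

\begin{lemma}\label{split}
Let $\mu$ be tunable with parameters $k$ and $r$, and let $0<\eta\le1$. There is $b$ with the following property. Let $E\subseteq[u]$ be nonempty, clopen and $k$-thick in $[u]$, let $(\theta_1,\dots,\theta_K)$ be a probability vector with entries at least $\eta$, and let $j\ge1$. Then $E$ can be partitioned into cells $E_1,\dots,E_K$ in $[u]$ with
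\[
|\mu(E_i)-\theta_i\mu(E)|\le2^{-j}\mu(E),\qquad\depth E_i\le\max\{\depth E,\ |u|+b+r(j)\}.
\]
\end{lemma}
\begin{proof}
The set $E$ contains a cylinder of length $|u|+k$, and $K\le1/\eta$. So for some $b_1=b_1(\delta,k,\eta)$ it contains distinct cylinders $G_1,\dots,G_K,Z_1,\dots,Z_{K-1}$ of length $|u|+b_1$, each of mass at most $\eta^2\mu(E)/2$. Choose $b$ with $(1-\delta)^b\le\delta^{b_1}/3$. The cylinders of length $|u|+b$ cut the rest of $E$ into fragments, each of mass at most $\mu(Z_i)/3$ for every $i$.

For $i=1,\dots,K-1$ in turn, start with $G_i$ and add unused fragments until the mass first reaches $\theta_i\mu(E)-\frac23\mu(Z_i)$. The mass then falls short of $\theta_i\mu(E)$ by $\beta_i\mu(Z_i)$, with $\beta_i\in[1/3,2/3]$. The fragments do not run out, because together with $G_1,\dots,G_{K-1}$ they have mass at least $(1-\eta/2)\mu(E)>\sum_{i<K}\theta_i\mu(E)$. Complete $E_i$ with the subset of $Z_i$ that \eqref{tune} provides for $\beta_i$, and let $E_K$ be what remains.

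The total error is at most $2^{-j}\sum_i\mu(Z_i)\le2^{-j}\mu(E)$. Each $E_i$ contains $G_i$. In a cylinder of length $|u|+b$, it is empty, or agrees with $E$, or agrees with one of the two thick sets from \eqref{tune}. So it is a cell, and its depth is as stated.
\end{proof}

The last tool removes the small entries from a quantile coupling without changing its marginals.

\begin{lemma}\label{match}
Let $(U_i)$ and $(V_j)$ be two partitions of an interval into consecutive subintervals with lengths in $[\kappa,1]$, where $\kappa>0$. Put $K=\lceil1/\kappa\rceil+2$ and $\eta=\kappa/(K(2K+1))$. There is a nonnegative matrix $(\pi_{ij})$, with row sums $|U_i|$ and column sums $|V_j|$, such that whenever $\pi_{ij}>0$,
\[
\pi_{ij}\ge\eta\quad\text{and}\quad|U_{i'}\cap V_j|>0\ \text{ for some $i'$ with }|i'-i|\le K .
\]
\end{lemma}
\begin{proof}
Start with the matrix $|U_i\cap V_j|$. Each row and column has at most $K$ positive entries, in consecutive positions, so its largest entry is at least $\kappa/K$. For each positive entry $(i,j)$ of this initial matrix, let $(i,j^*)$ and $(i^*,j)$ be largest initial entries of its row and column. Add $\eta$ at $(i,j)$ and $(i^*,j^*)$, and subtract $\eta$ at $(i,j^*)$ and $(i^*,j)$. The marginals do not change.

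An entry is decreased at most $2K$ times, and only if it was at least $\kappa/K$, so it stays at least $\eta$. Every other positive entry has received $\eta$. For a new entry $(i^*,j^*)$ we can take $i'=i$.
\end{proof}

\section{THE HOMEOMORPHISM AND MAIN RESULTS}
All the upper bounds come from one construction. We use the convention $0\cdot\infty=0$.

\begin{proposition}\label{build}
Let $\mu$ and $\lambda$ be tunable at rates $\gamma$ and $\gamma'$. Let $0\le s\le\infty$ and $0<\epsilon\le1/2$. There is a homeomorphism $h$ such that $h\mu=f\lambda$ with $f\in\mathcal C^s$, $|f-1|\le\epsilon$, and
\[
c(h)\le D(\mu,\lambda)+\gamma s,\qquad c(h^{-1})\le D(\lambda,\mu)(1+\gamma's).
\]
\end{proposition}
\begin{proof}
Let $r$ and $r'$ be the two depth functions, and take a common $k$. Put $\kappa=\delta^{k+1}/4$. Take $K$ and $\eta$ from Lemma \ref{match}, and then take $b$ from Lemma \ref{split}, large enough for both measures.

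A word has \emph{level} $\ell$ for $\mu$ if it is of the form $x\re T_\ell(x)$, and likewise for $\lambda$. The cylinders of level $\ell$ partition $\bin$. They have masses in $[\delta2^{-\ell},2^{-\ell}]$ and, for $\ell\ge1$, lengths comparable to $\ell$. By \eqref{delta} we can fix $L_0$ and $C_0$ such that raising the level by $L\ge L_0$ adds between $b$ and $C_0L$ digits. Put $L_n=L_0+n$, $\ell_0=0$ and $\ell_{n+1}=\ell_n+L_n$. Then $L_n\to\infty$ and $L_n=o(\ell_n)$. Put $s_n=s$ if $s<\infty$. If $s=\infty$, let $s_n\ge1$ increase to infinity at a speed to be fixed at the end.

Stage $n$ of the construction consists of finitely many pairs $(A,B)$ and a function $f_n$, with these properties.
\begin{enumerate}
\item[(i)] The sets $A$ partition $\bin$, and so do the sets $B$. Each $A$ is a cell in a cylinder $[u]$ of level $\ell_n$ for $\mu$. Each $B$ is a cell in a cylinder $[v]$ of level $\ell_n$ for $\lambda$.
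\item[(ii)] $\mu(A)=\int_Bf_n\,d\lambda$ for every pair.
\item[(iii)] $|f_n-1|\le\epsilon(1-2^{-n})$, and $f_n$ is constant on $[vw]$ whenever $v$ has level $\ell_n$ for $\lambda$ and $|w|=b$.
\end{enumerate}
At stage $0$ take $A=B=\bin$ and $f_0=1$.

\medskip\noindent\emph{Refining a pair.}
Fix a pair $(A,B)$ at stage $n$, with words $u$ and $v$, and write $L=L_n$ and $\ell'=\ell_{n+1}$. List the $\mu$-words $u_i$ of level $\ell'$ whose cylinders meet $A$ in order of nondecreasing length. List the $\lambda$-words $v_j$ for $B$ in the same way. The sets $A\cap[u_i]$ and $B\cap[v_j]$ are $k$-thick in $[u_i]$ and $[v_j]$ respectively, and $f_n$ is constant on each $[v_j]$. Hence the numbers
\[
|U_i|=2^{\ell'-1}\mu(A\cap[u_i]),\qquad|V_j|=2^{\ell'-1}\int_{B\cap[v_j]}f_n\,d\lambda
\]
lie in $[\kappa,1]$. By (ii) they have equal sums. Apply Lemma \ref{match} to intervals of these lengths, obtaining $(\pi_{ij})$. Set
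\begin{equation}\label{J}
J=\lceil s_n(|v|+C_0L)\rceil+n+J_0,\qquad J_0=\lceil\log(8\epsilon^{-1}\delta^{-b-1})\rceil .
\end{equation}
Apply Lemma \ref{split} with accuracy $2^{-J}$ to split $A\cap[u_i]$ into cells $A_{ij}$ in the proportions $\pi_{ij}/|U_i|$. In the same way split $B\cap[v_j]$ into cells $B_{ij}$ in the proportions $\pi_{ij}/|V_j|$. Here only indices with $\pi_{ij}>0$ occur. The new pairs are the $(A_{ij},B_{ij})$, and they satisfy
\[
\Big|\mu(A_{ij})-\int_{B_{ij}}f_n\,d\lambda\Big|\le2^{2-J-\ell'}.
\]
Each $B_{ij}$ contains a cylinder $G$ of length $|v_j|+b$, and $\lambda(G)\ge\delta^{b+1}2^{-\ell'}$. Add to $f_n$ on $G$ the constant $e_G$ that restores (ii). By \eqref{J},
\begin{equation}\label{eG}
|e_G|\le\epsilon\,2^{-n-1}2^{-s_n|v_j|}.
\end{equation}
Doing this for all pairs gives stage $n+1$.

\medskip\noindent\emph{The limit.}
The paired clopen partitions are nested and their meshes tend to zero. So there is a unique homeomorphism $h$ with $h(A)=B$ for every pair. By \eqref{eG}, $f_n$ converges uniformly to a continuous $f$ with $|f-1|\le\epsilon$. By (ii), $h\mu$ and $f\lambda$ agree on all the sets $B$, so they are equal.

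The cylinders $G$ of one stage are disjoint, and only those of length greater than $m$ contribute to $\osc_m$. So \eqref{eG} gives
\[
\osc_m(f_{n+1}-f_n)\le\epsilon\,2^{-n}2^{-s_n(m-b)}\qquad(m\ge b).
\]
Summing over $n$ shows that $f\in\mathcal C^s$ when $s<\infty$. When $s=\infty$, the $s_n$ eventually exceed any given order, and the earlier terms are locally constant. So $f\in\mathcal C^\infty$.

\medskip\noindent\emph{Lengths of matched words.}
Return to the refinement of $(A,B)$. The constants below do not depend on the stage or the pair. For $|w|\le b$ and $x\in\bin$ we have $-\log\mu[uw(x\re m)]=\ell_n-\log\mu[x\re m]+O(1)$. By \eqref{delta} it follows that
\begin{equation}\label{shift}
\big|T_{\ell'}(uwx)-|u|-T_L(x)\big|\le C_1 .
\end{equation}
Let $X=T_{\ell'}-|u|$ under $\mu(\cdot\mid A)$, and let $Y=S_{\ell'}-|v|$ under the normalized restriction of $f_n\lambda$ to $B$. For $Z\subseteq\mathbb R$, let $Z^+$ be the set of points within $C_1$ of a point of $Z$. We have $[uw]\subseteq A\subseteq[u]$ for some $w$ of length $b$. Therefore \eqref{shift} and the quasi-Bernoulli property give
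\begin{equation}\label{sandwich}
\Pr(X\in Z)\le C_2\,\mu(T_L\in Z^+),\qquad\mu(T_L\in Z)\le C_2\Pr(X\in Z^+).
\end{equation}
The same holds for $Y$, $\lambda$ and $S_L$.

Fix $c>D(\mu,\lambda)$, and let $n$ be so large that Lemma \ref{compare} applies with $M=C_2^2$. Its first alternative gives
\[
\Pr(X>cz+C_1)\le C_2\,\mu(T_L>cz)\le C_2^{-1}\lambda(S_L>z)\le\Pr(Y>z-C_1).
\]
Its second gives $\Pr(Y\le z-C_1)\le\Pr(X\le cz+C_1)$, which is the same conclusion. Thus $X$ is stochastically at most $cY+(c+1)C_1$. The intervals $U_i$ and $V_j$ are listed in quantile order, so
\begin{equation}\label{incr}
|u_i|-|u|\le c\,(|v_j|-|v|)+O(1)
\end{equation}
whenever $|U_i\cap V_j|>0$.

Changing one digit of $x$ changes each $\mu[x\re m]$ by a bounded factor, and so changes $T_L(x)$ by $O(1)$. Since $T_L$ depends on finitely many digits, its range has bounded gaps. By \eqref{sandwich}, so does the range of $X$; that is, $|u_{i+1}|-|u_i|=O(1)$. By Lemma \ref{match}, \eqref{incr} therefore holds whenever $\pi_{ij}>0$.

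Sum \eqref{incr} over the stages. Since $n=o(\ell_n)$ and $c$ was arbitrary, and since the argument is symmetric in the two measures, the words of a pair at stage $n$ satisfy
\begin{equation}\label{lengths}
|u|\le D(\mu,\lambda)|v|+o(\ell_n),\qquad|v|\le D(\lambda,\mu)|u|+o(\ell_n),
\end{equation}
uniformly over the pairs.

\medskip\noindent\emph{The costs.}
Along a chain of nested pairs, the lengths of the words and the numbers $J$ increase. By induction and Lemma \ref{split}, a pair at stage $n$ has $\depth A\le|u|+b+r(J)$ and $\depth B\le|v|+b+r'(J)$, where $J$ is the number used to produce it. If $s<\infty$, then $J\le s|v|+o(\ell_n)$, and hence
\begin{equation}\label{depths}
\depth A\le|u|+\gamma s|v|+o(\ell_n),\qquad\depth B\le(1+\gamma's)|v|+o(\ell_n).
\end{equation}
If $s=\infty$, then $J=O(s_{n-1}\ell_n)$. Let $s_n$ increase so slowly that $r(J)=o(\ell_n)$ if $\gamma=0$, and $r'(J)=o(\ell_n)$ if $\gamma'=0$. Then \eqref{depths} holds again.

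Given $x$ and $m$, take the first stage at which the pair with $x\in A$ has $|v|\ge m$. Then $|v|=m+o(m)$ and $\ell_n=O(m)$, uniformly in $x$. Any sequence that shares its first $\depth A$ digits with $x$ lies in $A$ and is mapped into $[v]$. So \eqref{lengths} and \eqref{depths} give the bound on $c(h)$. For $h^{-1}$, take the first stage with $|u|\ge m$ and use $\depth B$.
\end{proof}

We can now settle the case of a continuous density.

\begin{theorem}\label{T1}
Let $\mu$ and $\lambda$ be quasi-Bernoulli, and let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] If $h$ is a homeomorphism and $h\mu=f\lambda$ with $f$ bounded away from $0$ and $\infty$, then
\[
c(h)\ge D(\mu,\lambda),\qquad c(h^{-1})\ge D(\lambda,\mu).
\]
\item[(b)] One homeomorphism attains both bounds, with $f$ continuous and $|f-1|\le\epsilon$.
\item[(c)] There is $C=C(\mu,\lambda)$ such that, for each $0<s<\infty$, some homeomorphism has $f\in\mathcal C^s$ and $|f-1|\le\epsilon$, and exceeds each bound by at most $Cs$.
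\end{enumerate}
\end{theorem}
\begin{proof}
Parts (b) and (c) follow from Lemma \ref{coarse} and Proposition \ref{build}. For (a), put $n=n_h(m)$. The sets $h^{-1}[v]$ with $|v|=m$ are nonempty unions of cylinders of length $n$; in particular $n\ge m$. For positive numbers, $(\sum x_i)^t\ge\sum x_i^t$ if $t>1$, and the reverse holds if $t<1$. Therefore
\[
\frac1{1-t}\log\sum_{|v|=m}(h\mu[v])^t\le\frac1{1-t}\log\sum_{|u|=n}\mu[u]^t .
\]
Replacing $h\mu$ by $\lambda$ changes the left side by $O_t(1)$. Dividing by $m$ gives $H_t(\lambda)\le c(h)H_t(\mu)$. The same argument applies to $h^{-1}$.
\end{proof}

In particular, $\mu$ and $\lambda$ have the same R\'enyi entropy rates if and only if they are related, up to a positive continuous density, by a homeomorphism that is bi-H\"older of every order below one. This is an analogue for measures of the classification of self-similar Cantor sets by their dimension under such maps \citep{FM,Xi}.

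We turn to smoother densities. Exchanging $0$ and $1$ is an isometry, so we may assume $p,q\in(0,1/2]$. For $0<s<\infty$ put
\[
c_s(p,q)=\inf\{c(h):\ h\text{ a homeomorphism},\ h\mu_p=f\mu_q,\ f\in\mathcal C^s\}.
\]
Call the pair $(p,q)$ \emph{exceptional} if some homeomorphism gives a locally constant density, as the identity does when $p=q$.

\begin{theorem}\label{T2}
Let $D=D(\mu_p,\mu_q)$, as computed in Lemma \ref{coinD}.
\begin{enumerate}
\item[(a)] If $p$ is transcendental, then $c_s(p,q)=D$ for every $s$. One homeomorphism has $c(h)=D$ and a positive density in $\mathcal C^\infty$. If $q$ is also transcendental, it can be chosen with $c(h^{-1})=D(\mu_q,\mu_p)$ as well.
\item[(b)] If $p$ is algebraic and $(p,q)$ is not exceptional, then for every $s$,
\[
\max\Big\{D,\ \frac{s-\log(1-q)}{\log\Lambda(p)}\Big\}\le c_s(p,q)\le D+\frac s{\log\Lambda(p)} .
\]
\item[(c)] If $(p,q)$ is exceptional, then $\mathbb Q(p)=\mathbb Q(q)$. If, in addition, $p$ or $q$ is rational, then $p=q$.
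\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds and the existence statements follow from Lemmas \ref{coarse} and \ref{fine} and Proposition \ref{build}. For $t\notin[0,1]$, the inequality $H_t(\lambda)\le c(h)H_t(\mu)$ in the proof of Theorem \ref{T1} uses only an upper bound on $f$. Letting $t\to\pm\infty$ and using Lemma \ref{coinD}, we get $c_s(p,q)\ge D$ even if $f$ has zeros.

For the remaining bound in (b), suppose that $h\mu_p=f\mu_q$ with $f\in\mathcal C^s$ and
\[
c(h)\log\Lambda(p)<s-\log(1-q).
\]
We show that $f$ is locally constant. Let $F(v)=\mu_p(h^{-1}[v])/\mu_q[v]$ be the mean of $f$ on $[v]$. If $v$ and $v'$ have length $m$ and the same number of ones, then $\mu_q[v]=\mu_q[v']\le(1-q)^m$. By Lemma \ref{gap}, either $F(v)=F(v')$ or
\begin{equation}\label{jump}
|F(v)-F(v')|\ge(1-q)^{-m}\Lambda(p)^{-n_h(m)}>2\osc_{m-2}f,
\end{equation}
where the last inequality holds for all $m\ge m_0$, say.

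Fix $v$ with $|v|\ge m_0$. We claim that $F(v01w)=F(v10w)$ for every word $w$. If $w$ is empty, the two means differ by at most $\osc_{|v|}f$, which rules out \eqref{jump}. If they agree for $w$, then for $wi$ they differ by at most $2\osc_{m-1}f$, where $m=|v01wi|$, and this again rules out \eqref{jump}. The claim follows by induction.

Letting $|w|\to\infty$, we find that $f$ is invariant under all finite permutations of the coordinates after the first $m_0$. The orbit of a sequence with infinitely many zeros and ones is dense in its cylinder of length $m_0$. Since $f$ is continuous, it is constant on each such cylinder. So the pair is exceptional, and (b) is proved.

For (c), let $f$ be locally constant. It is positive because $h\mu_p$ has full support. For long $v$ we have $q=h\mu_p[v1]/h\mu_p[v]\in\mathbb Q(p)$. Since $h^{-1}\mu_q=(f\circ h)^{-1}\mu_p$, we also have $p\in\mathbb Q(q)$.

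Now let both be rational, so that $f$ takes rational values. Write $p=a_1/(a_0+a_1)$ with $a_0,a_1$ coprime positive integers. For a prime $\ell$ put
\[
N_{p,\ell}(x)=\sup_{U\ni x}\ \inf_{\emptyset\ne A\subseteq U}\ord_\ell\mu_p(A),
\]
where $U$ and $A$ are clopen. This function is $-\infty$ everywhere if $\ell$ divides $a_0+a_1$. Otherwise all relative measures of clopen sets in cylinders are $\ell$-integral, so $N_{p,\ell}(x)=\lim_n\ord_\ell\mu_p[x\re n]$. It is thus $0$ if $\ell\nmid a_0a_1$, and
\[
N_{p,\ell}(x)=\ord_\ell(a_i)\cdot\#\{n:x_n=i\}\qquad\text{if }\ell\mid a_i .
\]
Consequently, on any nonempty open set, these functions determine the unordered pair $\{a_0,a_1\}$, even if each is known only up to an additive constant. Indeed, $\ell$ divides $a_0a_1$ exactly when the value $+\infty$ occurs. Its multiplicity is the least positive difference between finite values. Two such primes divide the same $a_i$ exactly when their functions are finite at a common point.

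On a cylinder where $f\circ h$ is constant, $N_{p,\ell}$ and $N_{q,\ell}\circ h$ agree up to an additive constant, for every $\ell$. So $p$ and $q$ give the same pair $\{a_0,a_1\}$, and $p=q$.
\end{proof}

For a pair that is not exceptional, it follows that a bi-H\"older homeomorphism with a positive $\mathcal C^\infty$ density exists if and only if both biases are transcendental. For the necessity, apply (b) to $h$ and to $h^{-1}$, whose density $1/(f\circ h)$ is again in $\mathcal C^\infty$.

Finally, we return to the histogram. Let $x_1,\dots,x_N$ be independent observations, and suppose that the $h(x_i)$ have a bounded Lebesgue density $f$. Their histogram at depth $m$ is
\[
f_{N,m}(y)=\frac{2^m}N\,\#\{i:h(x_i)\in[y\re m]\}.
\]
It uses only the first $n_h(m)$ digits of each observation. Its variance and bias give
\begin{equation}\label{mse}
\sup_yE\big(f_{N,m}(y)-f(y)\big)^2\le\frac{2^m\|f\|_\infty}N+(\osc_mf)^2 .
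\end{equation}

\begin{corollary}
Let the observations have law $\mu_p$, with $p\ne1/2$. The following are equivalent.
\begin{enumerate}
\item[(i)] The number $p$ is transcendental.
\item[(ii)] For some H\"older homeomorphism $h$, the measure $h\mu_p$ has a Lebesgue density in $\mathcal C^\infty$.
\item[(iii)] For some H\"older homeomorphism $h$, the measure $h\mu_p$ has a bounded Lebesgue density $f$, and for some depths $m_N$,
\[
\sup_yE\big(f_{N,m_N}(y)-f(y)\big)^2\le N^{-1+o(1)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{T2} with $q=1/2$ shows that (i) and (ii) are equivalent. Under (ii), the minimum over $m$ of the right side of \eqref{mse} is $O(N^{-2s/(2s+1)})$ for every $s$, which gives (iii).

Assume (iii). The integrated variance of $f_{N,m}$ is at least $(2^m-\|f\|_\infty)/N$, so $m_N=o(\log N)$. The mean of $f_{N,m_N}$ is constant on cylinders of length $m_N$, so $\osc_{m_N}f\le N^{-1/2+o(1)}$. Given $s>0$ and a large $m$, take $N=\lceil2^{3sm}\rceil$. Then $m_N\le m$, and hence $\osc_mf\le2^{-sm}$. This is (ii).
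\end{proof}

\section{DISCUSSION}
For quasi-Bernoulli measures, the continuous density that is assumed in \citet{Bh} can actually be produced, and at a known cost. Suppose, for instance, that the observations have law $g\mu$, where $\mu$ is a known Markov measure with positive probabilities and $g$ is an unknown H\"older function. With $h$ from Theorem \ref{T1}(c), the recoded observations have the H\"older Lebesgue density $f\cdot(g\circ h^{-1})$. By \eqref{mse}, their histogram converges at a polynomial rate while reading $O(\log N)$ digits of each sequence. Both directions of the theorem are used here: the cost of $h$ controls the number of digits, and the cost of $h^{-1}$ controls the smoothness of $g\circ h^{-1}$.

The construction uses the exact cylinder probabilities of $\mu$. It is therefore a statement about which dominated models can be reached by recoding, and it does not provide a way to estimate an unknown bias. Theorem \ref{T2} shows how sensitive the answer is: the slope of $c_s(p,1/2)$ is $1/\log3$ at $p=1/3$, and zero at transcendental numbers arbitrarily close to it.

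Some questions remain. For algebraic $p$ we have determined $c_s(p,q)$ only up to an additive constant, which is less than $D(\mu_p,\mu_q)$ for all $s$. The cost identifies the supremum of the H\"older exponents of $h$, and we have not decided whether the endpoint exponent can be attained. Finally, exceptional pairs of distinct irrational biases exist \citep{NBO}, and we have not classified them. By Theorem \ref{T2}(c), they play no part when the dominating measure is Lebesgue measure or any other rational coin.

\end{document}
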